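# A Short Proof of the Range Expansion Bounds for Truncated Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit approximate maximum *a posteriori* estimation in random fields with truncated convex pairwise potentials. The main result of Kumar, Veksler and Torr (2011) is that their Range Expansion algorithm has a multiplicative bound of $2+\sqrt2$ for the truncated linear metric and $O(\sqrt M)$ for the truncated quadratic semi-metric, where $M$ is the truncation factor. We derive both bounds, and the polynomial rate at which they are approached, from one observation: the cost that a move charges to an edge is at most a difference of two values of a fixed sawtooth function. The bound is then read off from the height and the area of the sawtooth. The proof uses no random partitions, no case analysis on label distances and no results on rounding linear programs. It gives the explicit bound $4\sqrt M$ in the quadratic case. We also show that an infinite capacity in the originally printed graph must be made finite for the bounds to be true.

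**Keywords:** truncated convex models, range expansion, multiplicative bounds, local search, minimum cuts

## 1. Introduction

Truncated convex models describe labelings that vary gradually in most places and jump in a few, such as the depths or intensities of the pixels in an image. Minimizing their energy is NP-hard. The Range Expansion algorithm of Kumar, Veksler and Torr (2011), hereafter KVT, minimizes it approximately by repeatedly offering an interval of labels to all the variables and solving an *st*-MINCUT problem. Theorems 2–4 of KVT state that it matches, in polynomial time, the guarantees known for the linear programming (LP) relaxation.

The existing analysis has two parts. The first compares each move with one that copies a piece of an optimal labeling. The second adds up what these comparison moves charge to an edge, and most of the work lies there. For the linear metric, the sums are evaluated separately in three ranges of the label distance. For the quadratic semi-metric, a theorem on LP rounding is invoked.

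In this work we keep the comparison move and remove the need to evaluate these sums. The total charge to an edge is at most the $\ell_1$ distance between two translates of a sawtooth, and the triangle inequality bounds this distance. The same few lines serve for every convex function.

Our Theorems 2–4 correspond to the theorems of KVT with the same numbers. They concern the graph in which every variable has a "keep the current label" option. The printed graph withholds this option from some variables, although the proof in KVT relies on it, and Observation 1 shows that the bounds are false without it. The only outside fact we use is that minimum cuts can be computed in polynomial time. Two verifications concerning the graph are placed in the Appendix.

## 2. Related Work

Comparing a local minimum with moves that copy part of an optimal labeling is the argument of Boykov et al. (2001) for α-expansion. Gupta and Tardos (2000) applied it to intervals of labels. They obtained a bound of 4 for the truncated linear metric, together with a convergence rate for randomly chosen intervals. Chekuri et al. (2005) obtained $2+\sqrt2$ and $O(\sqrt M)$ by rounding the LP relaxation. The analyses closest to ours are the following.

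- Kumar and Torr (2008) and KVT average over a randomly shifted partition of the labels. KVT then adapt the three-case calculation of Chekuri et al. for the linear metric, cite their Theorem 4 for the quadratic one, and refer to Gupta and Tardos for the running time.
- Kumar (2014) and Kumar and Dokania (2016) design moves whose bounds equal the approximation factors of rounding procedures. This is more general, but the two explicit bounds still require an analysis of the rounding.
- Pansari and Kumar (2017) extend Range Expansion to high-order potentials, again using random partitions. They describe a move as the minimization of an explicit overestimate of the energy, in which every variable has a state for keeping its label. We adopt this description.

The graph below is that of KVT, which builds on Ishikawa (2003) and Gupta and Tardos (2000). Bounding the $\ell_1$ distance between translates of a function by its total variation, or by its mass, is a standard device in analysis. Our contribution is the reduction to this device, through inequality (4).

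## 3. Preliminaries

### 3.1 Random Field

We are given $n$ variables, a set $\mathcal E$ of edges, each listed once as a pair $(a,b)$, and the labels $0,\dots,h-1$. All intervals are intervals of integers. The energy of a labeling $f$ is $Q(f)=U(f)+P(f)$, where

$$U(f)=\sum_a\theta_a(f(a)),\qquad P(f)=\sum_{(a,b)\in\mathcal E}\theta_{ab}(f(a),f(b)).$$

As usual for multiplicative bounds, the unary potentials $\theta_a$ are non-negative. They are otherwise arbitrary.

### 3.2 Truncated Convex Models

The pairwise potentials are

$$\theta_{ab}(x,x')=w_{ab}\min\{d(x-x'),M\},\qquad w_{ab}\ge0,\quad M>0.$$

The function $d$ on the integers is even and convex, that is, $d''(x):=d(x+1)-2d(x)+d(x-1)\ge0$. We take $d(0)=0$ and $d(1)=1$, as holds for $|x|$ and $x^2$. On the non-negative integers, the increments of $d$ start at 1 and never decrease. Hence $d$ is increasing there, and

$$|x|\le d(x)\ \text{ for all }x,\qquad d(p-q)\le|d(p)-d(q)|\ \text{ for all }p,q\ge0. \tag{1}$$

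### 3.3 Multiplicative Bounds

We fix a labeling $f^*$ of minimum energy. An algorithm has multiplicative bound $\rho$ if its output $f$ always satisfies $Q(f)\le\rho\,Q(f^*)$.

## 4. Why a Sawtooth?

Let the positive integer $L$ be the length of the intervals. Suppose that one end of an edge moves to the $p$-th label of an interval while the other end keeps its label. Range Expansion charges this edge $M+d(p)-1$ per unit of weight. We will see that this one function of $p$ controls the entire analysis.

**Definition 1:** The *sawtooth* is the function on the integers given by

$$\phi(p)=\begin{cases}M+d(p)-1&\text{if }1\le p\le L,\\0&\text{otherwise.}\end{cases}$$

Its *height* is $H=\phi(L)$ and its *area* is $A=\sum_p\phi(p)$. We set

$$\rho=\frac2L\max\Big\{H,\ \frac AM\Big\}.$$

Since $A\ge LM$, we have $\rho\ge2$.

**Lemma 1:** For all integers $x$ and $x'$,

$$D(x,x'):=\sum_{i\in\mathbb Z}|\phi(x-i)-\phi(x'-i)|\ \le\ \rho L\min\{d(x-x'),M\}.$$

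**Proof:** The sawtooth rises from $0$ to $H$ and falls back, so $D(x,x+1)=2H$. By the triangle inequality and (1), $D(x,x')\le2H|x-x'|\le\rho L\,d(x-x')$. Each translate of $\phi$ is non-negative and sums to $A$, so also $D(x,x')\le2A\le\rho LM$. ∎

## 5. The Range Expansion Algorithm

The algorithm uses the $N=h+L-1$ intervals

$$I_i=[i+1,i+L]\cap[0,h-1],\qquad -L\le i\le h-2.$$

As in the analysis of KVT (their § 6.3), these include the shortened intervals at both ends. Thus **every label lies in $I_i$ for exactly $L$ values of $i$**.

The algorithm starts from any labeling. Given the current labeling $f$ and an index $i$, it computes a candidate $g_i$ by an *st*-MINCUT, and replaces $f$ by $g_i$ if this lowers the energy. It stops when no interval yields an improvement.

### 5.1 Graph Construction

Write $I_i=[r+1,r+\ell]$, so that $r\ge i$ and $\ell\le L$. Each variable $a$ chooses a *state* $y_a\in[0,\ell]$. State $0$ keeps the label $f(a)$, and a state $p\ge1$ selects the label $r+p$. We denote the resulting labeling by $f^y$.

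For each variable the graph has a chain $s=a_0,a_1,\dots,a_\ell,a_{\ell+1}=t$. The capacity of the arc $(a_p,a_{p+1})$ is the unary potential of the label given by state $p$, and the reverse arc has infinite capacity. A finite cut therefore determines states $y$, with $a_p$ on the source side exactly when $p\le y_a$.

Each edge $(a,b)$ adds the following, with all capacities multiplied by $w_{ab}$.

1. Arcs in both directions between $a_k$ and $b_{k'}$, of capacity $d''(k-k')/2$, for all $k,k'\in[1,\ell]$ except $k=k'=1$.
2. Extra capacity $u(p)=(d(p)+d(\ell-p))/2$ on $(a_p,a_{p+1})$ and on $(b_p,b_{p+1})$, for $p\in[1,\ell]$.
3. A new vertex $z$, joined in both directions to $a_1$ and to $b_1$ with capacity $K=M+d(\ell)/2$, and an arc $(s,z)$ of capacity $\delta+d(\ell)$. Here $\delta=\min\{d(f(a)-f(b)),M\}$.

The candidate $g_i$ is $f^y$ for the states $y$ of any minimum cut.

### 5.2 Properties of the Graph

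Let $c(p,q)=d(p-q)$ for $p,q\ge1$, and let $c(p,0)=c(0,p)=\phi(p)$ for $p\ge0$.

**Lemma 2:** Up to an additive constant independent of $y$, the cheapest cut with states $y$ costs

$$C(y)=U(f^y)+\sum_{\substack{(a,b)\in\mathcal E\\y_a=y_b=0}}\theta_{ab}(f(a),f(b))+\sum_{(a,b)\in\mathcal E}w_{ab}\,c(y_a,y_b) \tag{2}$$

(Proof in Appendix A).

No edge is undercharged in (2). Per unit of weight, it pays the untruncated distance if both states are non-zero, and at least $M$ if exactly one is. It pays its true potential if both are zero. Hence $Q(f^y)\le C(y)$ for all $y$. Since $g_i$ comes from a minimizer of $C$,

$$Q(g_i)\le C(y)\quad\text{for all states }y. \tag{3}$$

This is all that we need from the graph.

In Equation (7) of KVT, the arc $(s,a_1)$ has infinite capacity whenever $f(a)\in I_i$, which bars such a variable from state $0$. However, their proof charges every edge untouched by the comparison move its exact current potential (their Equation (22)), and this requires state $0$ to be available. The graph of § 5.1 simply applies their construction for $f(a)\notin I_i$ to all variables. No proof can avoid a correction here.

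**Observation 1:** Let $M>2$ and $L\ge1$. If variables whose current label lies in the interval are barred from state $0$, then the algorithm has no finite multiplicative bound (Proof in Appendix B).

### 5.3 Multiplicative Bounds

All the guarantees follow from one inequality.

**Lemma 3:** For any labeling $f$, the $N$ candidates computed from $f$ satisfy

$$\sum_i\big(Q(g_i)-Q(f)\big)\ \le\ L\big(U(f^*)+\rho P(f^*)-Q(f)\big).$$

**Proof:** Fix $i$ and copy $f^*$ wherever $I_i$ allows it. That is, let $y_a=f^*(a)-r$ if $f^*(a)\in I_i$, and $y_a=0$ otherwise. For an edge $(a,b)$, put $p=f^*(a)-i$ and $q=f^*(b)-i$. Then

$$c(y_a,y_b)\le|\phi(p)-\phi(q)|. \tag{4}$$

Indeed, if both states are non-zero, this is the inequality $d(p-q)\le|d(p)-d(q)|$ from (1). If only one is non-zero, say $y_a$, then $\phi(q)=0$, and $\phi(y_a)\le\phi(p)$ because $1\le y_a\le p\le L$. If both are zero, so is the left side.

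Now combine (2), (3) and (4), and subtract $Q(f)$. Edges with $f^*(a)\in I_i$ are absent from the middle term of (2), and pairwise potentials are non-negative. Therefore

$$\begin{aligned}Q(g_i)-Q(f)\ \le\ &\sum_{a:\,f^*(a)\in I_i}\big(\theta_a(f^*(a))-\theta_a(f(a))\big)\ -\sum_{(a,b):\,f^*(a)\in I_i}\theta_{ab}(f(a),f(b))\\&+\sum_{(a,b)}w_{ab}\,\big|\phi(f^*(a)-i)-\phi(f^*(b)-i)\big|.\end{aligned}$$

Sum over $i$. Each label lies in $L$ intervals, so the first line adds up to $L(U(f^*)-U(f)-P(f))$. By Lemma 1, the second line adds up to at most $\rho L\,P(f^*)$. ∎

When the algorithm stops, every term on the left of Lemma 3 is non-negative. This proves the general bound.

**Theorem 1:** The output $f$ of Range Expansion satisfies $Q(f)\le U(f^*)+\rho P(f^*)\le\rho\,Q(f^*)$.

It remains to substitute the height and the area. KVT prescribe $L=\sqrt2M$ and $L=\sqrt M$. These need not be integers, so we account for the rounding.

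**Theorem 2:** For $d(x)=|x|$ and any positive integer $L$ with $|L-\sqrt2M|\le1$, Range Expansion has multiplicative bound $\rho\le2+\sqrt2$.

**Proof:** Here $H=M+L-1$ and $A=LM+L(L-1)/2$, so

$$\rho=2+\max\Big\{\frac{2(M-1)}L,\ \frac{L-1}M\Big\}.$$

Both fractions are at most $\sqrt2$, because $\sqrt2(M-1)\le L\le\sqrt2M+1$. ∎

**Theorem 3:** For $d(x)=x^2$, $M\ge1$ and $L=\lfloor\sqrt M\rfloor$, Range Expansion has multiplicative bound $\rho\le4\sqrt M$.

**Proof:** Since $A\le LH\le MH$, we have $\rho=2H/L$. Since $(\sqrt M-L)^2\le1$, we have $H=M+L^2-1\le2L\sqrt M$. ∎

For $M<1$ the model is a Potts model, and $L=1$ gives $H=A=M$ and $\rho=2$.

Lemma 3 also gives the running time. As in Gupta and Tardos (2000), the expectation is over a random choice of intervals.

**Theorem 4:** Start from a labeling $f_1$, and at each iteration choose $i$ independently and uniformly. After $T$ iterations,

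$$E\,[Q(f_{T+1})]\le\rho\,Q(f^*)+e^{-TL/N}Q(f_1).$$

In particular, if $Q(f^*)\ge1$ and $0<\varepsilon<1$, the expected energy is at most $(\rho+\varepsilon)Q(f^*)$ once

$$T\ge(1+h/L)\big(\ln Q(f_1)+\ln\varepsilon^{-1}\big).$$

**Proof:** The new labeling is never worse than the candidate. Dividing Lemma 3 by $N$ therefore gives

$$E\,[Q(f_{m+1})\mid f_m]-\rho\,Q(f^*)\le\Big(1-\frac LN\Big)\big(Q(f_m)-\rho\,Q(f^*)\big).$$

Take expectations and iterate, using $0\le1-L/N\le e^{-L/N}$. The last claim follows from $N/L\le1+h/L$. ∎

Each iteration is one minimum cut in a graph with $O(nh+|\mathcal E|h^2)$ arcs. The bounds of Theorems 2 and 3 are thus reached, up to $\varepsilon$, in polynomial time. Taking the best of the $N$ candidates at each step gives the same inequalities deterministically.

The condition $Q(f^*)\ge1$ only fixes the scale that is implicit in an iteration count involving $\ln Q(f_1)$. For any $Q(f^*)>0$, replace that term by $\ln(Q(f_1)/Q(f^*))$. If $Q(f^*)=0$, an optimal labeling can be found directly, since it is constant on each component formed by the edges of positive weight.

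## 6. Concluding Remarks

**Summary.** Inequality (4) bounds the charge to an edge by a difference of two sawtooth values. Summing over the intervals turns this into the distance between two translates of the sawtooth. Its height pays for the convex part of the potential, and its area pays for the truncated part. Balancing the two gives $2+\sqrt2$ for the linear metric and $4\sqrt M$ for the quadratic semi-metric.

**Discussion.** The graph enters the argument only through (3) and (4). The same bounds therefore hold for any move that minimizes (2) with $c(p,0)=c(0,p)$ anywhere between $M$ and $\phi(p)$ for $p\ge1$. An example is the choice $M+d(p-1)$ of Pansari and Kumar (2017), restricted to pairwise models. We do not claim that the constants are tight.

## Appendix A. Proof of Lemma 2

The unary capacities contribute $U(f^y)$. Fix an edge $(a,b)$ and omit the factor $w_{ab}$. Let $p=y_a$ and $q=y_b$, and let $\nu\in\{0,1,2\}$ be the number of these two states that are zero.

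Suppose for the moment that item 1 of § 5.1 also included $k=k'=1$, with capacity $d''(0)/2=1$, and that item 2 also included state $0$, with $u(0)=d(\ell)/2$. By telescoping in both indices, the cut arcs from the chain of $a$ to the chain of $b$ would cost

$$\frac12\sum_{k=1}^{p}\ \sum_{k'=q+1}^{\ell}d''(k-k')=\frac12\big(d(p-q)-d(q)-d(\ell-p)+d(\ell)\big).$$

Adding the same expression with $p$ and $q$ exchanged, and then $u(p)+u(q)$, gives $d(p-q)+d(\ell)$.

For $\nu=0,1,2$ respectively, the capacities that we included temporarily account for

$$0,\qquad 1+d(\ell)/2,\qquad d(\ell)$$

of this total, and must be subtracted. Item 3 costs $\nu K$ if $z$ is on the source side, and $\delta+d(\ell)+(2-\nu)K$ otherwise. As $0\le\delta\le M$, the cheaper choice costs respectively

$$0,\qquad M+d(\ell)/2,\qquad\delta+d(\ell).$$

Apart from the constant $d(\ell)$, the edge therefore costs $d(p-q)$ if $\nu=0$, costs $d(p-q)+M-1=\phi(\max\{p,q\})$ if $\nu=1$, and costs $\delta$ if $\nu=2$. These are the terms of (2). ∎

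## Appendix B. Proof of Observation 1

When one or both ends of an edge are barred from state $0$, the printed graph reduces item 3 to a single arc of capacity $K$, or to nothing. This leaves the cost of the permitted states unchanged, so its minimum cut minimizes (2) over those states.

Let $h=4L+1$, and choose $R$ with $L+1<R<M+L-1$. We build two groups of $L$ disjoint edges of weight 1, one group for each $x\in\{L,3L\}$. Let $\bar x$ be the other element of $\{L,3L\}$. For each $j\in[x,x+L-1]$, group $x$ has an edge $(a,b)$ with

$$f(a)=j,\quad f(b)=j+1,\qquad\theta_a(j)=\theta_b(j+1)=\theta_a(\bar x)=\theta_b(\bar x)=0,\quad\theta_b(j)=R.$$

All other unary potentials are so large that no minimum cut uses them. Then $Q(f)=2L$, whereas labeling each group $x$ with $\bar x$ has energy $0$. We show that the algorithm never leaves $f$.

If an interval omits $\bar x$, an edge of group $x$ can only stay at $(j,j+1)$, with energy 1, or move to $(j,j)$, with energy $R>1$. An interval containing neither $L$ nor $3L$ therefore returns $f$ or a worse labeling.

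An interval containing $x\in\{L,3L\}$ omits $\bar x$, and equals $[j-L+1,j]$ for some $j\in[x,x+L-1]$. On the corresponding edge of group $x$, the variable $a$ is forced into state $L$. For $b$, state $0$ is charged $\phi(L)\ge M+L-1>R$, while state $L$ is charged $R$. The minimum cut chooses the latter, which raises the energy by $R-1>L$. The rest of group $x$ cannot improve, and the other group can improve by at most $L$. The candidate is therefore worse than $f$ and is rejected. ∎

## References

Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *PAMI*, 23(11):1222–1239, 2001.

C. Chekuri, S. Khanna, J. Naor, and L. Zosin. A linear programming formulation and approximation algorithms for the metric labeling problem. *SIAM Journal on Discrete Mathematics*, 18(3), 2005.

A. Gupta and É. Tardos. A constant factor approximation algorithm for a class of classification problems. In *STOC*, pages 652–658, 2000.

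H. Ishikawa. Exact optimization for Markov random fields with convex priors. *PAMI*, 25(10):1333–1336, 2003.

M. P. Kumar. Rounding-based moves for metric labeling. In *NIPS*, pages 109–117, 2014.

M. P. Kumar and P. K. Dokania. Rounding-based moves for semi-metric labeling. *JMLR*, 17(91):1–42, 2016.

M. P. Kumar and P. H. S. Torr. Improved moves for truncated convex models. In *NIPS*, 2008.

M. P. Kumar, O. Veksler, and P. H. S. Torr. Improved moves for truncated convex models. *JMLR*, 12:31–67, 2011.

P. Pansari and M. P. Kumar. Truncated max-of-convex models. In *CVPR*, 2017. arXiv:1512.07815.
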